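# On the Price of Withholding Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan gave a condition under which a family of problems can be learned both from solved instances and from unsolved exercises. This paper asks what happens without the condition: if a family can be learned from $d$ solved instances, by whatever method, what does it cost to learn it from exercises? Consider problems with $k$ operators and solutions of length $m$, and learners that find optimal solutions. Up to a constant factor in $d$, we show that $d^r$ exercises reduce the search from $k^m$ to $k^{m/(r+1)}$, and that for some families no further gain is possible before $d^{r+1}$ exercises. The least total cost is about $\exp\sqrt{m\ln k\ln d}$. If the learner may return longer solutions, the gains stop at $k^{m/2}$. These lower bounds are unconditional for algorithms that use the operators as subroutines. For algorithms that may also read the programs for the operators, we show, under a standard cryptographic assumption, that some family is learnable in polynomial time from solved instances but not from exercises.

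## 1. Introduction

In [1], Natarajan studied algorithms that become efficient at a problem by examining sample instances. The samples come either with optimal solutions attached, or as *exercises*: unsolved steps of such solutions, graded by difficulty. He proved that both sources permit polynomial-time learning if, for each operator, the set of instances on which it is useful can be learned with one-sided error. Later work [2, 3, 4] gave further sufficient conditions for one source or the other. Here we compare the sources themselves.

Suppose that a student can master a subject from a handful of worked examples. We know nothing about his method, and he may draw on any feature of a complete solution. We now take the worked examples away and give him a book of exercises. He might solve the easy exercises by search, treat the results as worked examples, and use what he learns to attack harder ones. But what he learns is slightly imperfect, so his next batch of worked examples is slightly unrepresentative, and the damage may grow from chapter to chapter. We determine how much this must cost.

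In Section 2, we convert any learner that finds optimal solutions from $d$ solved instances into one that uses $O((5d)^r)$ exercises and search of size $k^{m/(r+1)}$, for any chosen $r$. Thus every such family can be learned from exercises in time subexponential in $m$. In Section 3, we construct families for which search of this size remains necessary even with $(d/4)^{r+1}/8$ exercises. The exponent of the search is therefore a step function of the number of exercises. These two theorems are our main result. In Section 4, we show that for learners that need not find optimal solutions, the answer is $k^{m/2}$. In Section 5, we separate the two sources when the learner is given explicit programs for the problem, as in [1].

The closest earlier results are in reinforcement learning. There, exercises correspond to resets, and working from easy to hard corresponds to the method of [5], whose errors can grow geometrically [6]. Li [7] showed that $\exp(\Theta(\sqrt m))$ trajectories are necessary and sufficient for a realizable policy class when the reset distribution dominates every transition distribution up to a constant $C$. Two ideas that we use appear in his paper: balancing search within blocks against error growth across blocks, and chaining locks on geometrically shrinking scales.

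Those results do not settle our question. For deterministic operators, Li's coverage hypothesis allows only $C$ reachable states per step, and his algorithm requires an optimization oracle for the policy class. His lower bound uses random transitions and resets to decoy states, whereas every exercise lies on an optimal solution. We need no coverage or optimization oracle, and we obtain the whole tradeoff, including the leading constant in the exponent for large $d$. We also borrow boosting by filtering from Schapire [8], a chain of secrets each unlocking the later ones from Blum [9], and random masking from zero-knowledge proofs [10].

## 2. Trading Solutions for Exercises

We follow [1], except that instances have a fixed length, as in [2], and the learner is given a bound $m$ on solution length instead of estimating it.

**Defn:** A *problem* $D=(G,O)$ consists of a goal $G:\{0,1\}^n\to\{0,1\}$ and a set $O$ of $k\ge2$ operators on $\{0,1\}^n$. A *solution* of an instance $x$ is a sequence of operators taking $x$ to an instance with $G=1$. The instances it passes through, including the first and last, are its *steps*. The *difficulty* of $x$ is the length of a shortest, or *optimal*, solution. An operator is *useful* on $x$ if it begins an optimal solution.

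**Defn:** The *teacher* solves an instance by repeatedly applying a uniformly random useful operator. Let $P$ be an unknown distribution whose solvable instances have difficulty at most $m$.

(a) INSTANCE draws $x$ from $P$ and returns it with the teacher's solution, if $x$ is solvable.

(b) EX($l$) makes a fresh call of INSTANCE and returns only the step of difficulty $l$. It returns null if there is no such step.

A program is never charged with failing on an unsolvable instance. A call of $G$, an operator or a source counts as one unit of time.

**Defn:** An algorithm $A$ is a *$d$-learner* for a family of problems $M$ if, for every $D\in M$ and every $P$ on solvable instances of difficulty at most $m$,

(a) $A$ takes the specification of $D$ and $d$ outputs of INSTANCE, and produces a program $H$;

(b) $H$ solves a fresh instance from $P$ with probability at least $1/2$, taken over all random choices, including the sample.

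We say $A$ is *optimizing* if (b) holds with "solves optimally". We write $t$ for a bound on the running times of $A$ and $H$, enforced by a clock on all inputs.

A meta-algorithm in the sense of [1] must reach error $1/h$ with confidence $1-1/h$ in polynomial time. Taking $h=8$ and running its output twice gives a $d$-learner with polynomial $d$ and $t$. The programs learned in [1] apply only useful operators, so their solutions are optimal.

Below, "poly" denotes a fixed polynomial in $n,m,k,d,t,r$ and $\log h$.

**Theorem 1:** Suppose $M$ has an optimizing $d$-learner. Let $r\ge1$, $h\ge2$ and $b=\lceil m/(r+1)\rceil$. There is an algorithm that, for every $D\in M$ and every $P$,

(a) draws $S=O(h(5d)^r\log(rh))$ exercises and runs in time $(S+k^b)\cdot\mathrm{poly}$;

(b) with probability at least $1-1/h$, outputs a program that runs in time $k^b\cdot\mathrm{poly}$ and fails to find an optimal solution on a set of $P$-probability at most $1/h$.

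**Proof:** We place checkpoints at difficulties $0,b,\dots,rb$. At each checkpoint we train the given learner $A$ on solutions of our own making, found by searching down to the previous checkpoint. Since $A$ is arbitrary, these solutions must be distributed almost as the teacher's are. We will show that achieving this multiplies the error by only $5d$ per checkpoint, whatever the value of $b$.

For checkpoint $j\ge1$ we build a list $L_j$ of deterministic programs. Let $Z_j$ be the set of instances on which some member of $L_j$ returns a solution of length at most $jb$. Let $Z_0=\{x\mid G(x)=1\}$. Once $Z_0,\dots,Z_J$ are available, the following routine applies to instances of known difficulty $l\le(J+1)b$.

```
function IMITATE(x, l)
  while l > 0 do
    let j satisfy jb < l ≤ (j+1)b;
    call o "confirmed" if some sequence of l − jb operators
        beginning with o takes x into Z_j;
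    if no operator is confirmed then abort;
    pick a confirmed o uniformly at random and record it;
    x ← o(x);  l ← l − 1;
  end
  return the recorded sequence
```

Call an optimal solution *clean* if, for every $j$, any step of difficulty $jb$ other than the first step lies in $Z_j$.

*Claim 1.* The total variation distance between IMITATE$(x,l)$ and the teacher's solution of $x$ is at most the probability that the latter is not clean.

A confirmed operator begins a solution of length at most $l$, so it is useful. Along a clean solution, every operator applied is confirmed, as the rest of that solution shows. IMITATE therefore picks each of these operators from a subset of the set the teacher picks from. So it produces each clean solution with at least the teacher's probability, which proves the claim.

Next, let $\nu$ be a source that returns either null or an instance together with its difficulty, which is at most $\min(m,(J+1)b)$. Say a list *masters* an instance if some member solves it optimally. This can be tested on draws from $\nu$.

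```
function TRAIN(ν, θ, δ)
  L ← empty list;
  repeat ⌈log₂(1/δ)⌉ times               --- a session ---
    repeat 28⌈log_{8/7}(1/θ)⌉ times      --- a round ---
      draw from ν until d draws are instances not mastered by L,
          ending the session if it would exceed 224d/θ draws;
      solve these instances with IMITATE;
      if none aborts, run A on the results, fix the coins of
          its output at random, and add that program to L;
    end
  end
  return L
```

*Claim 2.* Let $\beta$ be the probability that $\nu$ returns an instance and the teacher's solution of it is not clean. Suppose $0<\theta<1$ and $\theta\ge4d\beta$. Then with probability at least $1-\delta$, the instances not mastered by TRAIN$(\nu,\theta,\delta)$ have $\nu$-probability at most $\theta$.

Let $f$ be the $\nu$-probability of the unmastered instances at the start of a round, and suppose $f>\theta$. Ignore the session limits for now. The $d$ collected instances are independent draws from $P'$, the distribution $\nu$ conditioned on being unmastered. Under $P'$, the teacher's solution is unclean with probability at most $\beta/f\le1/(4d)$. By Claim 1, the imitated sample is within distance $1/4$ of a true sample for $P'$.

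Hence the new program masters an expected fraction at least $1/2-1/4=1/4$ of $P'$. With probability at least $1/7$ the fraction is at least $1/8$, so that $f$ falls to at most $7f/8$.

Since $f$ never increases, at most 7 rounds are expected to begin with $f$ in the interval $(\theta(8/7)^i,\theta(8/7)^{i+1}]$. Each such round takes an expected $d/f\le(7/8)^i d/\theta$ draws. Summing over $i\ge0$, reaching $f\le\theta$ takes at most $7\lceil\log_{8/7}(1/\theta)\rceil$ rounds and $56d/\theta$ draws in expectation. A session allows four times each amount. By Markov's inequality it succeeds with probability at least $1/2$, whatever happened earlier. The claim follows.

```
Meta-Algorithm B
  for j = 1, ..., r do
    θ_j ← (5d)^(j−r) / (2h);
    L_j ← TRAIN(EX(jb), θ_j, 1/(rh));
  end
  output the following program H:
    on input x, try every sequence of at most b operators;
    at its endpoint, test G and run all programs in L_1, ..., L_r;
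    return the shortest valid solution of x so obtained
```

Say stage $j$ *succeeds* if EX($jb$) returns an instance outside $Z_j$ with probability at most $\theta_j$. The teacher's choices depend only on the current instance. So an exercise followed by the teacher's solution of it is distributed as the tail of a solution from INSTANCE. If stages $1,\dots,j-1$ succeed, a union bound therefore gives, at stage $j$,

$$\beta\le\theta_1+\dots+\theta_{j-1}\le\frac{\theta_j}{5d-1}\le\frac{\theta_j}{4d}.$$

By Claim 2 and induction, all stages succeed with probability at least $1-1/h$.

In that event, a solution from INSTANCE is unclean with probability at most $\sum_j\theta_j\le1/h$. If $x$ has a clean solution, then $H$ reaches its next checkpoint within $b$ operators and completes an optimal solution from there. This proves (b).

The number of draws is $\sum_j O(d\theta_j^{-1}\log(rh))=O(h(5d)^r\log(rh))$, and testing a draw takes time poly. IMITATE takes time $k^b\cdot\mathrm{poly}$, but is called only $d$ times per round, and there are poly rounds. This proves (a). •

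One more stage removes the search from the learned program.

**Corollary 1:** If $M$ has an optimizing $d$-learner, then $M$ can be learned from exercises, to error $1/h$ with confidence $1-1/h$, in time

$$h\cdot\exp\sqrt{m\,\ln k\,\ln 5d}\cdot\mathrm{poly}.$$

The learned program runs in time poly.

**Proof:** Run $B$ with $r=\lceil\sqrt{m\ln k/\ln5d}\,\rceil$ and with $4dmh$ in place of $h$. Both $(5d)^r$ and $k^b$ are at most a polynomial factor times the displayed exponential.

Let $\nu$ call EX($l$) for a uniform $l\in\{1,\dots,m\}$. If all stages succeeded, then $\beta\le1/(4dmh)$ for this source. So Claim 2 applies to TRAIN$(\nu,1/(mh),1/(2h))$. Since $\nu(x)\ge P(x)/m$ for every solvable $x$ that is not a goal, the resulting list has error at most $1/h$ under $P$. Output the program that tests $G$ and tries each member of this list. •

## 3. Limits to Learning From Exercises

We now show that every step of this tradeoff is necessary. In this section and the next, lower bounds concern algorithms that access $G$ and the operators only as subroutines, which they may call on any strings. Both algorithms of [1] are of this kind. We count the calls made by the learning algorithm together with those its output makes on one test instance.

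**Theorem 2:** Let $k\ge2$, $r\ge0$ and $b>g\ge1$ be integers, and put $d=4k^g$ and $m=(r+1)b$. There is a family $M$ with $k$ operators and instances of length $O(dm\log k)$ such that

(a) $M$ has an optimizing $d$-learner that runs in polynomial time and uses only subroutine access;

(b) any algorithm that draws at most $(d/4)^{r+1}/8$ exercises and makes fewer than $\lfloor k^{m/(r+1)}/(2d)\rfloor$ subroutine calls solves a fresh instance with probability less than $1/3$, for some $D\in M$ and some $P$.

**Proof:** We build a chain of locks. After opening a lock, the teacher usually leaves by a corridor but occasionally descends to the next lock. Watching one complete descent teaches how to open all higher locks. No single step of a descent does so, and the bottom of the chain is too rarely visited for exercises to reach it.

*The family.* Put $R=r+1$, $q=k^g$, $\lambda=b-g$ and $w=\lceil2m\log_2k\rceil$. Identify the operators with the digits $0,\dots,k-1$, and call the elements of $\{0,1\}^w$ *names*. A problem in $M$ is given by a permutation $\rho$ of the names and a *password* $\pi_i(y)$ of $\lambda$ digits for each level $i\in\{1,\dots,R\}$ and name $y$.

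A *ticket of rank $j$*, for $1\le j<R$, is a pair $(y,\pi_j(\rho(y)))$. A *ticket of rank 0* is a list of $q$ pairs $(y,\pi_1(y))$ with distinct names. The instances are as follows.

- **Corridor instances** $C_0,\dots,C_m$. Every operator takes $C_l$ to $C_{l-1}$ for $l\ge1$. The only goal is $C_0$.
- **Locks** $(i,y,u)$, where $u$ has fewer than $b$ digits. An operator appends its digit to $u$. When $u$ reaches $b$ digits, the result is DEAD unless $u$ begins with $\pi_i(y)$. If it does, and $i>1$, and the last $g$ digits are zero, the result is the lock $(i-1,\rho(y),\emptyset)$. Otherwise it is $C_{(i-1)b}$.
- **Requests** $(\tau,j,i,y)$. If $\tau$ is a ticket of rank $j<i$, every operator takes the request to a *reply* containing $\pi_i(y)$. Otherwise the result is DEAD.

All other strings, including replies, DEAD and $C_0$, are fixed by the operators. Requests are unsolvable and serve only to obtain information.

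A lock $(i,y,u)$ is solvable exactly when the password digits typed so far are correct. Its difficulty is then $ib-|u|$. All choices of the last $g$ digits are optimal. So after completing a password at level $i>1$, the teacher descends with probability $1/q$.

*Proof of (a).* Call a solvable lock *hard* if its password is incomplete. Every other solvable instance is solved optimally by applying the digit 1 repeatedly. A hard lock is solved optimally by completing the password and then doing the same.

A solved hard lock at level 1 shows $(y,\pi_1(y))$. A solved hard lock at level $i>1$ shows a ticket of rank $i-1$ whenever the teacher descends. The learner stores the level-1 passwords, forms a ticket of rank 0 once it has $q$ of them, and keeps its ticket of lowest rank. Its program obtains a password from the store or by a request.

Draw $s+1$ solved instances, and call one *missed* if the learner fails on it after training on the other $s$. Condition on the instances, and order the hard locks above level 1 by increasing level. No lock after the first descending one is missed. The descents are independent, so at most $q$ of these locks are missed in expectation.

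A missed lock at level 1 has a name shared by no other hard level-1 lock, and those others have fewer than $q$ distinct names. So at most $q$ locks are missed at level 1. By symmetry, the failure probability after $s$ solved instances is at most $2q/(s+1)$. Taking $s=4q=d$ proves (a).

*Proof of (b).* Choose $\rho$ and all passwords uniformly and independently. Let $P$ be uniform on the locks $(R,y,\emptyset)$. Consider an algorithm with at most $S$ exercises and $T$ subroutine calls, and let $y^*$ be the name of the test instance.

For $1\le l\le m$ and $i=\lceil l/b\rceil$, EX($l$) returns a level-$i$ lock with probability $q^{-(R-i)}$, and otherwise returns $C_l$. Since $\rho$ is a permutation, the name $y$ of this lock is uniform for every fixed problem. We may thus generate the exercise by choosing a fresh uniform $y$ and reading $\pi_i(y)$, without evaluating $\rho$. We then say that $\pi_i(y)$ is *disclosed*.

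Run the algorithm against modified subroutines. These return DEAD on every request and on every completion of a lock whose password is undisclosed. They answer all other calls truthfully. In this run, undisclosed passwords are independent of the history and of $\rho$.

Record the following as *guesses* at undisclosed passwords:

- the password typed in completing an undisclosed lock;
- the entry $u$ of a purported ticket $(y,u)$ of rank $j\ge1$, if $\pi_j(\rho(y))$ is undisclosed;
- the first undisclosed entry of a purported ticket of rank 0;
- the first $\lambda$ digits of the final answer, if $\pi_R(y^*)$ is undisclosed.

Each call makes at most one guess and evaluates $\rho$ at most once, including the evaluation needed to record a guess. Consider three events.

1. *Some guess is correct.* This has probability at most $(T+1)k^{-\lambda}$.
2. *At least $q$ exercises are level-1 locks.* Their expected number is at most $Sq^{-(R-1)}$, so this has probability at most $S/q^R$.
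3. *The name of an exercise equals $y^*$ or an evaluated value of $\rho$.* Sample $\rho$ as it is needed. In each pair under comparison, the later-sampled member is uniform over at least $2^w-T$ names. So this has probability at most $S(T+1)/(2^w-T)$.

Suppose none of these occurs. Every purported ticket of positive rank then refers to an undisclosed password, and every list of $q$ distinct level-1 names includes an undisclosed one. All guesses are wrong, so no ticket is valid. Hence all the modified answers are true answers, the run coincides with the real one, and the final answer is wrong. The real success probability is therefore at most

$$\frac{T+1}{k^{\lambda}}+\frac{S}{q^R}+\frac{S(T+1)}{2^w-T}.\tag{1}$$

The hypotheses give $T+1\le k^\lambda/8$ and $S\le q^R/8$, and both bounds are at most $k^m/8$. Since $2^w\ge k^{2m}$, (1) is at most $1/8+1/8+1/56<1/3$. Some fixed problem does no better than this average. •

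Fix $r$ and the accuracy, and let $d$ be large. Throughout the range from $O((5d)^r)$ to $(d/4)^{r+1}/8$ exercises, the worst-case time is $k^{m/(r+1)}$ up to polynomial factors. In particular, when $d$ is of order $m$, polynomially many exercises can leave exponential search. The exponent of Corollary 1 is also asymptotically exact as $d$ grows.

**Corollary 2:** For $d=4k^g$ and $m=gR^2$ with $R\ge2$, some family with a polynomial-time optimizing $d$-learner requires at least

$$\Big\lfloor\tfrac1{2d}\exp\sqrt{m\,\ln k\,\ln(d/4)}\Big\rfloor$$

exercises and subroutine calls in total.

**Proof:** Take $r=R-1$ and $b=gR$ in Theorem 2. Both $(d/4)^{r+1}$ and $k^b$ then equal the exponential shown. •

## 4. Learning Without Optimality

The definition in [1] accepts any solution from the learned program, although the teacher's solutions are optimal. A learner that uses this freedom may be unable to imitate its teacher. In the worst case, only the first step of the tradeoff survives.

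**Theorem 3:**

(a) Any family with a $d$-learner can be learned to error $1/h$, with confidence $1-1/h$, from $O(dh\log h)$ exercises. Learning and solving take time $(h+k^{\lceil m/2\rceil})\cdot\mathrm{poly}$.

(b) For every $k\ge2$ and even $m$, some family has a polynomial-time 1-learner, yet any algorithm with at most $k^m$ exercises and fewer than $\lfloor k^{m/2}/8\rfloor$ subroutine calls succeeds with probability less than $1/3$, for some problem and distribution.

**Proof:** For (a), put $b=\lceil m/2\rceil$. On instances of difficulty $b$, IMITATE consults only $Z_0$ and reproduces the teacher exactly. Run TRAIN$(\mathrm{EX}(b),1/h,1/h)$, with "masters" now meaning "solves". The proof of Claim 2 applies with $\beta=0$.

The output searches to depth $b$, testing $G$ and trying the list at each endpoint. It solves all instances of difficulty at most $b$. It solves a harder instance whenever the list solves the teacher's step of difficulty $b$. Its error is therefore at most $1/h$.

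For (b), use the construction of Theorem 2 with $R=2$, $g=0$ and $\lambda=b=m/2$, so that a correct password at level 2 always leads to level 1. Make two changes: abolish tickets of rank 0, and let a wrong password at level 1 lead to $C_1$ instead of DEAD.

Anyone can now solve a level-1 lock, at the cost of at most one extra step. The teacher, being optimal, still types the correct password after descending. So every solved level-2 lock shows a ticket of rank 1, which allows all solvable instances to be solved. Of $s+1$ solved instances, at most one is missed. This gives a 1-learner.

The lower bound argument is unchanged, except that the second event is no longer needed. The first and third terms of (1) sum to at most $1/8+1/7<1/3$. •

## 5. A Separation With Explicit Specifications

The preceding lower bounds hide large random tables inside the operators. We now give a family with short public programs, on which the learner may perform any polynomial-time computation. We use Paillier's encryption function, which is reviewed in Appendix A.

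**Theorem 4:** Under the decisional composite residuosity assumption, there is a family $M$ of two-operator problems with polynomial-size, polynomial-time specifications such that

(a) $M$ has a polynomial-time optimizing 3-learner, and a meta-algorithm from solved instances;

(b) $M$ has no polynomial-time meta-algorithm from exercises, even for distributions concentrated on one instance.

**Proof:** The role of a ticket will be played by two shares of a secret key. A descent shows both shares, but each step contains information about only one.

*The family.* For a security parameter $\kappa$, let $N_1,\dots,N_\kappa$ each be a product of two distinct $\kappa$-bit primes. Let $p_i$ be the smaller factor of $N_i$, and let $p_{\kappa+1}$ be any number below $2^\kappa$. Write $E_i$ for Paillier's isomorphism from $\Gamma_i=\mathbb Z_{N_i}\times\mathbb Z_{N_i}^*$ to $\mathbb Z_{N_i^2}^*$. The *public data* are the moduli and ciphertexts

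$$c_i=E_i(p_{i+1},z_i),\qquad z_i\in\mathbb Z_{N_i}^*,\quad i=1,\dots,\kappa.$$

From $p_i$ one can decrypt $p_{i+1},p_{i+2},\dots$ in turn.

For a string $u$ of $6\kappa$ bits, define $\gamma_i(u)\in\Gamma_i$ by reducing its two halves modulo $N_i$, and replacing the second by 1 if it is not a unit. For uniform $u$, this is within distance $O(2^{-\kappa})$ of uniform. Elements of $\Gamma_i$ also have a canonical encoding in $4\kappa$ bits.

Put $m_i=\kappa+i(10\kappa+1)$ and $m=m_\kappa$. Corridor instances are as before. On the following instances, the two operators append 0 or 1 to $u$.

- **MASK$(i,u)$.** When $u$ reaches $6\kappa$ bits, the result is LOCK$(i,y,\emptyset)$ with $y=c_iE_i(\gamma_i(u))$. The string $u$ is erased.
- **LOCK$(i,y,u)$**, for $y\in\mathbb Z_{N_i^2}^*$. When $u$ reaches $4\kappa+1$ bits, the result is DEAD unless the first $4\kappa$ bits encode $E_i^{-1}(y)$. If they do, a last bit 1 leads to $C_{m_{i-1}}$. A last bit 0 leads to MASK$(i-1,\emptyset)$ if $i>1$, and to FACTOR$(\emptyset)$ if $i=1$.
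- **FACTOR$(u)$.** When $u$ reaches $\kappa$ bits, the result is $C_0$ if $u$ is the smaller prime factor of $N_1$, and DEAD otherwise.

One reserved unsolvable instance is mapped to an unsolvable listing of the public data, so any specification reveals those data. All remaining strings are fixed. Every test above takes polynomial time given the public data.

By induction, MASK$(i,\emptyset)$ has difficulty $m_i$. All mask bits are optimal, as are both values of a correctly opened lock's last bit. The teacher chooses these bits uniformly.

*Proof of (a).* Count FACTOR instances as level 1. Knowing $p_i$ allows every solvable instance at level $i$ or above to be solved optimally: finish the mask arbitrarily, open the lock and take the corridor, or finish typing $p_1$.

A solved instance at level $i$ reveals $p_i$ with probability at least $1/2$. For $i=1$, it does so whenever it passes through FACTOR. For $i>1$, a descent shows both a complete mask $\gamma$ at level $i-1$ and the opening $(p_i,z_{i-1})\cdot\gamma$. Their quotient in $\Gamma_{i-1}$ gives $p_i$.

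Order $s+1$ solved instances by level, as in Theorem 2. At most 2 are missed in expectation, so the expected error after $s$ samples is at most $2/(s+1)$. Taking $s=3$ gives a 3-learner. Taking $s=2h^2$ gives error $1/h$ with confidence $1-1/h$, by Markov's inequality.

*Proof of (b).* Choose the moduli, the $z_i$ and $p_{\kappa+1}$ at random. Use the specification built from the public data, and concentrate $P$ on MASK$(\kappa,\emptyset)$. Any solution of this instance reveals $p_{\kappa+1}$, by the same quotient.

We can simulate EX($l$) from the public data. First toss the last bits of the locks. Together with $l$, these determine the kind of instance, its level and the length of $u$.

- A corridor instance is determined by $l$.
- A MASK instance has a uniform string $u$.
- A LOCK instance consists of $E_i(v)$ and a prefix of the encoding of $v$. Here $v$ is a fixed group element times a nearly uniform mask, so $v$ is nearly uniform. We sample it directly using $\gamma_i$.
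- A FACTOR instance arises with probability at most $2^{-\kappa}$. In this case we return null.

The simulation has error $O(2^{-\kappa})$ per exercise. A polynomial-time meta-algorithm from exercises would therefore give a polynomial-time algorithm that recovers $p_{\kappa+1}$ from the public data alone, with constant probability.

Now replace $c_1,c_2,\dots,c_\kappa$, in that order, by encryptions of zero. When $c_i$ is replaced, no ciphertext contains $p_i$. So a reduction can receive $N_i$ and $c_i$ as an encryption challenge, generate everything else itself, and check whether $p_{\kappa+1}$ is recovered. By Theorem A and the hybrid argument, the replacements change the probability of recovery negligibly. After the last one, the data are independent of $p_{\kappa+1}$, and that probability is at most $2^{-\kappa}$. This is a contradiction. •

## 6. Conclusion

Exercises cannot always replace solved instances at polynomial cost. For learners that find optimal solutions, they can always do so at cost about $\exp\sqrt{m\ln k\ln d}$, and each further factor of order $d$ in the number of exercises buys one more checkpoint in the search. For other learners, they can in general only halve its depth.

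Two gaps remain. The factor needed per checkpoint lies between $d/4$ and $5d$. Also, our matching lower bounds assume subroutine access, while for explicit specifications we have proved only a superpolynomial separation.

## Appendix A

We collect the facts from [11] used in Section 5. Let $N$ be a product of two distinct $\kappa$-bit primes, with $\kappa\ge3$. For $a\in\mathbb Z_N$ and $z\in\mathbb Z_N^*$, put

$$E(a,z)=(1+N)^a z^N \bmod N^2.$$

**Defn:** The *decisional composite residuosity assumption* states that, for randomly chosen primes, no probabilistic polynomial-time algorithm given $N$ distinguishes a uniform $N$-th power in $\mathbb Z_{N^2}^*$ from a uniform element of $\mathbb Z_{N^2}^*$ with non-negligible advantage.

**Theorem A:**

(a) $E$ is a group isomorphism from $\mathbb Z_N\times\mathbb Z_N^*$ onto $\mathbb Z_{N^2}^*$. It can be inverted in polynomial time given a prime factor of $N$.

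(b) Under the assumption above, let $a$ be chosen by a probabilistic polynomial-time algorithm given $N$. That algorithm cannot distinguish $E(a,z)$ from $E(0,z)$, for uniform $z$, with non-negligible advantage.

**Proof:** Both parts are proved in [11]. •
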